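# Information Capacity of Energy Harvesting Sensor Nodes with Small Battery Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting node with an ideal infinite buffer has capacity $\frac12\log(1+E[Y]/\sigma^2)$ on the AWGN channel. We extend this formula to an infinite buffer that retains a fraction $\beta_1$ of the harvest and leaks $\beta_2$ per channel use. For every non-constant iid harvest with finite mean, and for a class of Markov harvests, the harvest-store-use capacity is exactly $\frac12\log(1+(\beta_1E[Y]-\beta_2)/\sigma^2)$ when $\beta_2$ is below a positive threshold. The converse rests on a Hardy-type inequality that charges a code for the time its buffer spends nearly empty. Randomness is necessary: for a constant harvest, the capacity exceeds the formula whenever $0<\beta_2<\beta_1E[Y]$. For every stationary ergodic harvest with finite mean, we also find the harvest-use-store capacity to first order in the storage losses. This disproves, in general, a capacity formula conjectured by Rajesh, Sharma and Viswanath.

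## I. Introduction

A sensor node that lives on harvested energy uses a buffer to match an irregular supply to the needs of its transmitter. If the buffer is unlimited and lossless, the irregularity costs nothing. Rajesh, Sharma and Viswanath [1, Theorem 1] showed that the AWGN capacity is then $\frac12\log(1+E[Y]/\sigma^2)$ for any stationary ergodic harvest $\{Y_k\}$. Ozel and Ulukus [3] obtained the iid case independently.

Real buffers leak, and leakage changes the converse problem. An empty buffer loses nothing, so a code that often empties its buffer has more energy to transmit. An energy balance alone therefore no longer determines the capacity. One must compare the energy saved by emptying the buffer with the information lost in doing so.

We make this comparison for small leakage. For a non-constant iid harvest, and under the more general conditions of Section II, the lost rate is at least proportional to the frequency of a nearly empty buffer. This gives the capacity exactly when the leakage is small enough. For a constant harvest the comparison goes the other way at every positive leakage below the stored harvest rate.

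We now review related work. The leakage model is from [1], which gives rates for the *Harvest-Store-Use* (HSU) and *Harvest-Use-Store* (HUS) architectures. It poses the capacity as an open problem and conjectures a formula for HUS. The longer version [2] also leaves the problem open. Finite blocklength bounds for the lossless buffer appear in [4], [5]. Constant-gap approximations for a finite lossless buffer appear in [6], [7]. Leakage and storage losses are studied in [8], [9] as power scheduling problems with a prescribed rate function, and [10] studies utility against battery discharge in a similar setting. The threshold behaviour found here is analogous to the wetting transition of a random walk rewarded for touching a wall [11].

To our knowledge, no matching converse was known for the leaky buffer. The rate in our Theorem 1 is the achievable rate of [1]. Our contribution there is the converse.

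Section II gives the model. Section III obtains the capacity with small leakage, using an inequality proved in Section IV. Section V treats a constant harvest. Section VI treats stationary ergodic harvests and the conjecture of [1]. Section VII concludes.

## II. Model and Notation

The channel is $W_k=X_k+N_k$, where the $N_k$ are iid $\mathcal N(0,\sigma^2)$. The harvest $\{Y_k\}$ is nonnegative, stationary and ergodic, with $0<E[Y]<\infty$. The uniform message $M$, the harvest and the noise are independent. The input $X_k$ is a function of $(M,Y_1,\dots,Y_k)$, and the decoder sees only $W^n$.

Let $R_k$ be the energy left just after the $k$th transmission. A code must satisfy
$$R_0=0,\qquad R_k=(R_{k-1}-\beta_2)^++g(Y_k,X_k)\ge0, \tag{1}$$
where $0<\beta_1\le1$, $\beta_2\ge0$, and
$$g(y,x)=\begin{cases}\beta_1y-x^2&\text{for HSU},\\ \beta_1(y-x^2)^+-(x^2-y)^+&\text{for HUS}.\end{cases}$$
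These are the recursions of [1, Section V], with each harvest indexed by the first channel use in which it is available. They coincide when $\beta_1=1$.

The capacities under vanishing average error probability are $C_{HSU}$ and $C_{HUS}$. Logarithms are natural, $|\cdot|$ denotes the Euclidean norm of a vector, and
$$C_0(p)=\tfrac12\log(1+p/\sigma^2).$$

Sections III and IV use two further conditions.

**(H1)** There are $B,\rho>0$ such that, for all $k\ge0$ and $m\ge1$, almost surely
$$\Pr\Big[\sum_{i=k+1}^{k+m}(Y_i-E[Y])\le B\sqrt m\ \Big|\ Y_1,\dots,Y_k\Big]\ge\rho .$$

**(H2)** There are an integer $b\ge1$, a random element $\Theta$ of a standard Borel space, and a nonzero measure $\nu$ on $(0,\infty)$ with the following properties. Given $\Theta$, the blocks $(Y_{(k-1)b+1},\dots,Y_{kb})$, $k\ge1$, are independent. For each $k$, the conditional law of the absolute difference of two conditionally independent copies of the $k$th block sum almost surely dominates $\nu$.

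We take $(\Theta,\{Y_k\})$ independent of the message and the noise.

*Every non-constant iid harvest satisfies both conditions.* For (H2), take $b=1$ and $\Theta$ constant. For (H1), use Feige's inequality [12]: a sum of independent nonnegative variables, each of mean at most 1, is less than its mean plus 1 with probability at least $1/13$. This gives $B=E[Y]$ and $\rho=1/13$.

The conditions also hold for a function of a finite irreducible aperiodic Markov chain, provided that two possible paths with the same length and the same end states have different total harvests. Centered sums of $m$ terms have second moment $O(m)$ from every initial state, so Chebyshev's inequality gives (H1). For (H2), let $\Theta$ list the states at times $0,b,2b,\dots$. For large $b$, any two states are joined in $b$ steps by two paths that differ only in which of the two given paths they contain.

## III. Capacity with Small Leakage

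We begin with two standard lemmas, valid for both architectures. The first is the save-and-transmit argument of [3].

**Lemma 1.** Let $G\sim\mathcal N(0,p)$ be independent of $Y_1$. If $E[g(Y_1,G)]>\beta_2$, then the capacity is at least $C_0(p)$.

**Proof:** Stay silent for $\lceil\sqrt n\rceil$ uses. Then send a codeword from an iid $\mathcal N(0,p)$ codebook, replacing any infeasible symbol by 0.

Since $\beta_1E[Y]\ge E[g(Y_1,G)]>\beta_2$, the energy saved while silent tends to infinity in probability. Along the codeword, the variables $g(Y_k,G_k)-\beta_2$ are stationary and ergodic with positive mean. The infimum of their partial sums is therefore finite, and its law does not depend on the starting time. Hence, with probability tending to 1, no symbol is replaced. The Gaussian random coding theorem completes the proof. ∎

For $p>0$, define
$$L(p)=D\big(P_{W^n}\,\|\,\mathcal N(0,\sigma^2+p)^{\otimes n}\big)+I(X^n;W^n|M).$$
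The first term measures how far the output is from Gaussian, as in [13]. The second measures the dependence of the output on the harvest.

**Lemma 2.** If $E|X^n|^2<\infty$ and the noise is independent of $(M,X^n)$, then
$$I(M;W^n)=nC_0(p)+\frac{E|X^n|^2-np}{2(\sigma^2+p)}-L(p). \tag{2}$$

**Proof:** Let $v=\sigma^2+p$, and let $D$ be the divergence in $L(p)$. Then $h(W^n)=\frac n2\log(2\pi v)+E|W^n|^2/(2v)-D$. Subtract $h(W^n|M)=\frac n2\log(2\pi e\sigma^2)+I(X^n;W^n|M)$. ∎

Now consider HSU. Put
$$\mu=\beta_1E[Y],\qquad P=\mu-\beta_2,\qquad s_k=(\beta_2-R_{k-1})^+ .$$
Thus $s_k$ is the leakage avoided at time $k$, and (1) becomes
$$R_k=R_{k-1}+\beta_1Y_k-X_k^2-\beta_2+s_k. \tag{3}$$
For a code of length $n$, write
$$L=L(P),\qquad \bar s=\sum_{k=1}^nE[s_k],\qquad \Lambda=\sum_{k=1}^nE\big[(1+R_k)^{-2}\big].$$
The following inequality is proved in Section IV.

**Proposition 1.** Assume (H1) and (H2). There is a constant $A$, depending only on the harvest process, $\beta_1$ and $\sigma^2$, such that
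$$\Lambda\le A\,(L+\bar s+\log 2n)$$
for every $\beta_2\le\min\{1,\mu/2\}$ and every HSU code whose length $n$ is a multiple of $b$.

**Theorem 1.** Suppose that the harvest is iid and non-constant, or more generally satisfies (H1) and (H2). For every $\beta_1\in(0,1]$ and $\sigma^2>0$ there is $\beta^*>0$ such that
$$C_{HSU}=\frac12\log\Big(1+\frac{\beta_1E[Y]-\beta_2}{\sigma^2}\Big)\qquad\text{for all }0\le\beta_2\le\beta^*. \tag{4}$$
Moreover, there are constants $\kappa>0$ and $A'$ such that, for these $\beta_2$, every code of every length $n$ satisfies
$$I(M;W^n)\le nC_{HSU}-\kappa\sum_{k=1}^nE\big[(1+R_k)^{-2}\big]+\log n+A'. \tag{5}$$

**Proof:** *Achievability:* Apply Lemma 1 and let $p\uparrow P$.

*Converse Part:* Appending fewer than $b$ zeros leaves $I(M;W^n)$ unchanged and does not decrease $\Lambda$. At the cost of changing $A'$, we may therefore assume that $b$ divides $n$. Let
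$$\beta^*=\min\Big\{1,\ \frac\mu2,\ \frac1{8A(1+1/\mu)}\Big\}.$$

Summing (3) gives $E|X^n|^2\le nP+\bar s$. Also $s_1=\beta_2$, and
$$s_{k+1}\le\beta_2\mathbf 1\{R_k<1\}\le4\beta_2(1+R_k)^{-2}.$$
Hence $\bar s\le\beta_2(1+4\Lambda)$. Since $2(\sigma^2+P)\ge\mu$, Lemma 2 and Proposition 1 give
$$\begin{aligned}I(M;W^n)&\le nC_0(P)+\bar s/\mu-L\\&\le nC_0(P)+(1+1/\mu)\bar s-\Lambda/A+\log2n\\&\le nC_0(P)-\Lambda/(2A)+\log2n+1+1/\mu .\end{aligned}$$
Fano's inequality now gives (4), and (5) holds with $\kappa=1/(2A)$. ∎

At $\beta_1=1$ and $\beta_2=0$, (4) is the formula of [1, Theorem 1]. Even there, (5) strengthens the converse for these harvests. For reliable codes within $\epsilon$ of capacity, the limiting expected fraction of time with $R_k\le r$ is at most $\epsilon(1+r)^2/\kappa$.

The threshold does not vanish at high SNR. Adding noise to the output can only decrease the two terms of $L$. Thus the constants $A$ and $\beta^*$ found for one noise variance also work for every smaller one.

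Some restriction on $\beta_2$ is necessary. For an iid harvest, the signaling $X_k=\pm\sqrt{\beta_1Y_k}$ achieves a positive rate that does not depend on $\beta_2$. The right side of (4), however, tends to 0 as $\beta_2\uparrow\beta_1E[Y]$.

## IV. The Cost of a Nearly Empty Buffer

We prove Proposition 1 by following an observer who knows the message and the past outputs. Each random harvest increases this observer's uncertainty about the buffer. Hardy's inequality bounds the increase from below when the buffer may be nearly empty, and removing the uncertainty again costs information. This argument covers the times that are not preceded by a burst of high input power. A counting argument then shows that these times suffice.

We absorb $\beta_1$ into $Y_k$, rescaling $B$ and $\nu$, and put $v=\sigma^2+P$. The symbol $\lesssim$ hides constants that depend only on the harvest process, $\beta_1$ and $\sigma^2$.

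First we pass to blocks of length $b$. Suppose that channel use $i$ lies in a block ending at $i'$. By (H1), $R_{i'}\le R_i+b\mu+B\sqrt b$ with probability at least $\rho$, given the message and the harvest up to $i$. Therefore
$$E[(1+R_i)^{-2}]\lesssim E[(1+R_{i'})^{-2}],$$
and it suffices to bound the sum over block ends.

For the rest of this section, $k$ indexes blocks and $n$ is the number of blocks. The variables $X_k,W_k,N_k$ lie in $\mathbb R^b$. The variables $Y_k$ and $s_k$ are block totals, and $R_k$ is the energy at the end of block $k$. Thus $0\le s_k\le b$ and
$$R_k=R_{k-1}+(Y_k-b\mu)-(|X_k|^2-bP)+s_k. \tag{6}$$

### A. A smoothed entropy

Choose $d>0$ with $\alpha=\nu([d,2d])>0$. Let $\delta$ have the normalized restriction of $\nu$ to $[d,2d]$ as its law. Let $\xi=\xi_0+\xi_1$, where $\xi_0$ has density $e^{-|x|}/2$ and $\xi_1$ has density $\Pr[\delta>x]/E[\delta]$ on $x>0$. These variables are independent of each other and of everything else.

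For an integrable real variable $Z$, let $f$ be the density of $Z+\xi$. Define
$$\Psi(Z)=h(Z+\xi),\qquad \mathcal F(Z)=E_\delta\int\big(\sqrt{f(x+\delta)}-\sqrt{f(x)}\big)^2dx .$$
Then $\mathcal F(Z)\le2$ and $h(\xi)\le\Psi(Z)\le\log(2eE|Z+\xi|)$.

The functional $\mathcal F$ plays the role of Fisher information. Its use below is modeled on entropy bounds for diffusions [14]. Part (b) of the next lemma is in the spirit of [15].

**Lemma 3.**

(a) Let $Y$ be integrable and independent of $Z$, and let $Y'$ be an independent copy. If the law of $|Y-Y'|$ dominates $\nu$, then $\Psi(Z+Y)\ge\Psi(Z)+\frac\alpha4\mathcal F(Z)$.

(b) There is a constant $A_0$ such that, for every square integrable $u$, possibly dependent on $Z$,
$$\Psi(Z+u)\le\Psi(Z)+\tfrac\alpha8\mathcal F(Z)+A_0E[u^2].$$

(c) $E\big[(1+Z)^{-2};\,Z\ge0\big]\lesssim\mathcal F(Z)+\Pr[Z<0]$.

**Proof:** (a) Let $f_y=f(\cdot-y)$ and $\bar f=E[f_Y]$. Relative entropy dominates squared Hellinger distance, so
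$$\Psi(Z+Y)-\Psi(Z)=E\,D(f_Y\|\bar f)\ge E\big\|\sqrt{f_Y}-\sqrt{\bar f}\big\|_2^2\ge\tfrac14E\big\|\sqrt{f_Y}-\sqrt{f_{Y'}}\big\|_2^2\ge\tfrac\alpha4\mathcal F(Z).$$

(b) As $f$ is a mixture of shifted Laplace densities, $\log f$ is 1-Lipschitz. Put $\varphi(z)=-E\log f(z+\xi)$. Then $\Psi(Z)=E\varphi(Z)$, and nonnegativity of relative entropy gives $\Psi(Z+u)\le E\varphi(Z+u)$.

Integrating $(\log f)'$ against the density of $\xi_1$ gives
$$\varphi'(z)=-\frac1{E[\delta]}\,E\log\frac{f(z+\xi_0+\delta)}{f(z+\xi_0)} .$$
Thus $\varphi'$ is $(2/d)$-Lipschitz, and
$$\Psi(Z+u)-\Psi(Z)\le E[u\varphi'(Z)]+E[u^2]/d. \tag{7}$$

The density of $Z+\xi_0$ has a 1-Lipschitz logarithm and $0\le\xi_1\le2d$, so this density is at most $e^{2d}f$. Also $t^2\lesssim(e^{t/2}-1)^2$ for $|t|\le2d$. Jensen's inequality therefore gives
$$E[\varphi'(Z)^2]\lesssim E_\delta\int f(x)\Big(\log\frac{f(x+\delta)}{f(x)}\Big)^2dx\lesssim\mathcal F(Z).$$
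Apply Young's inequality to the first term on the right of (7).

(c) Let $\psi^2$, with $\psi\ge0$, be the sub-probability density of $Z+\xi$ on the event $\{Z\ge0\}$. Then $\|\sqrt f-\psi\|_2^2\le\Pr[Z<0]$, and hence
$$E_\delta\|\psi(\cdot+\delta)-\psi\|_2^2\le2\mathcal F(Z)+8\Pr[Z<0]. \tag{8}$$
Since $Z+\xi_1\ge0$ on that event, $\psi(x)=\psi(0)e^{x/2}$ for $x\le0$.

Fix $\delta$ and $x\in[-2\delta,-\delta)$, and put $\psi_j=\psi(x+j\delta)$. Then $\psi_1-\psi_0=(e^{\delta/2}-1)\psi_0$. The discrete Hardy inequality gives
$$\sum_{j\ge0}\frac{\psi_j^2}{(j+1)^2}\le4\psi_0^2+4\sum_{j\ge0}(\psi_{j+1}-\psi_j)^2\lesssim\sum_{j\ge0}(\psi_{j+1}-\psi_j)^2 .$$
Integrating over $x$ yields
$$\int_0^\infty\frac{\psi(y)^2}{(1+y)^2}\,dy\lesssim\|\psi(\cdot+\delta)-\psi\|_2^2 .$$
The left side is at least $\frac14\Pr[0\le\xi\le1]\,E[(1+Z)^{-2};Z\ge0]$. Average over $\delta$ and use (8). ∎

### B. Times with no preceding burst

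For a nonnegative sequence $z$, define
$$z_k^*=\max_{1\le j\le k}\frac{z_j+\dots+z_k}{k-j+1}.$$
This operation is monotone and subadditive. The queue $Q_0=0$, $Q_k=(Q_{k-1}+z_k-K)^+$ is empty at time $k$ exactly when $z_k^*\le K$. At every other time it has served $K$ units. Hence
$$\#\{k\le n:z_k^*>K\}\le\frac1K\sum_{k\le n}z_k. \tag{9}$$
For iid $z_k$, the maximal ergodic inequality gives
$$\Pr[z_k^*>K]\le E[z_1]/K. \tag{10}$$

Let $\mathcal G_k$ be the $\sigma$-field generated by $(\Theta,M,W_1,\dots,W_k)$. Put
$$\hat X_k=E[X_k|\mathcal G_k],\qquad e_k=X_k-\hat X_k,\qquad a_k=|\hat X_k|^2,\qquad I_k=I(X_k;W_k|\mathcal G_{k-1}).$$
By the chain rule,
$$\sum_kI_k=h(W^n|\Theta,M)-h(N^n)\le I(X^n;W^n|M)\le L.$$

In a vector Gaussian channel, the derivative of mutual information with respect to SNR is half the minimum mean square error [16]. That error is nonincreasing in SNR. Applying this conditionally on $\mathcal G_{k-1}$ gives $E|e_k|^2\le2\sigma^2I_k$, so
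$$\sum_kE|e_k|^2\le2\sigma^2L. \tag{11}$$

**Lemma 4.** For $K\ge1$,
$$U_K:=\sum_{k=1}^nE\big[(1+R_k)^{-2};\,a_k^*\le K\big]\lesssim KL+\bar s+\log2n .$$

**Proof:** The observer's error in the energy spent is $r_k=|X_k|^2-a_k$. With $p_k=|X_k+\hat X_k|^2$, we have
$$r_k^2\le|e_k|^2p_k,\qquad p_k\le8a_k+2|e_k|^2 .$$
Since $p_k$ is unbounded, (11) does not control $\sum r_k^2$. We therefore spread each $r_k$ over later times.

Let $K'=8K+2$ and $Q_0=q_0=0$. Put $\theta_k=\min\{1,K'/(Q_{k-1}+p_k)\}$, with $\theta_k=1$ if the denominator vanishes. Define
$$Q_k=(1-\theta_k)(Q_{k-1}+p_k),\qquad q_k=(1-\theta_k)(q_{k-1}+r_k),\qquad u_k=\theta_k(q_{k-1}+r_k).$$
Then $Q_k=(Q_{k-1}+p_k-K')^+$, and $q_k=0$ whenever $Q_k=0$.

With the convention $0/0=0$, let
$$V_k=\frac{q_k^2}{Q_k},\qquad V_k'=\frac{(q_{k-1}+r_k)^2}{Q_{k-1}+p_k}.$$
The Cauchy–Schwarz inequality gives $V_k'\le V_{k-1}+|e_k|^2$. Also $V_k=(1-\theta_k)V_k'$, and
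$$u_k^2\le K'\theta_kV_k'=K'(V_k'-V_k).$$
Summing over $k$,
$$\sum_ku_k^2\le K'\sum_k|e_k|^2. \tag{12}$$

Now set $Z_k=R_k+q_k$. By (6),
$$Z_{k-1}+Y_k=Z_k+(u_k-s_k)+(a_k+b\beta_2), \tag{13}$$
and the last term is $\mathcal G_k$-measurable. Let $\Psi_k$ and $\mathcal F_k$ be the expectations of $\Psi$ and $\mathcal F$ evaluated at the conditional law of $Z_k$ given $\mathcal G_k$.

By (H2), given $\mathcal G_{k-1}$, the variable $Y_k$ is independent of $Z_{k-1}$ and has the same law as it has given $\Theta$. Hence
$$\begin{aligned}\Psi_{k-1}+\tfrac\alpha4\mathcal F_{k-1}&\le h(Z_{k-1}+Y_k+\xi\,|\,\mathcal G_{k-1})\\&\le h(Z_{k-1}+Y_k+\xi\,|\,\mathcal G_k)+I_k\\&\le\Psi_k+\tfrac\alpha8\mathcal F_k+A_0E[(u_k-s_k)^2]+I_k .\end{aligned}$$
The first step is Lemma 3(a), and the second is data processing. The third uses (13) and Lemma 3(b).

For $k\le n$ we have $E|Z_k|\le E[R_k]+2\sum_iE|X_i|^2\le3b\mu n$. Thus all the entropies are finite, and $\Psi_n-\Psi_0\lesssim\log2n$. Sum the last display and use (11), (12), $s_k^2\le bs_k$ and $\mathcal F_n\le2$. This gives
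$$\sum_{k=1}^n\mathcal F_k\lesssim KL+\bar s+\log2n. \tag{14}$$

Let $\mathcal B_k=\{(|e|^2)_k^*>1\}$. By (9) and (11), $\sum_k\Pr[\mathcal B_k]\lesssim L$. On $\{a_k^*\le K\}\setminus\mathcal B_k$ we have $p_k^*\le K'$, so $Q_k=0$ and $Z_k=R_k\ge0$. The event $\{a_k^*\le K\}$ belongs to $\mathcal G_k$. Applying Lemma 3(c) to the conditional law of $Z_k$ on this event gives
$$E\big[(1+R_k)^{-2};\,a_k^*\le K\big]\lesssim\mathcal F_k+\Pr[\mathcal B_k].$$
Sum over $k$ and use (14). ∎

### C. All times

A code might arrange for a burst to precede every visit to a nearly empty buffer. The next lemma shows that the divergence term in $L$ pays for this.

**Lemma 5.** There is a constant $K\ge1$, depending only on the harvest process, $\beta_1$ and $\sigma^2$, such that
$$\sum_{k=1}^nE\big[(1+R_k)^{-2}\big]\lesssim U_K+L+\bar s+\log2n .$$

**Proof:** *Step 1: the tree of low intervals.* Let $2^m$ be the least power of 2 that is at least $n$. Let $\mathcal T$ be the set of dyadic integer intervals $J\subseteq(0,2^m]$ that contain some $k\le n$ with $R_k^2\le|J|$. The set $\mathcal T$ is determined by the message and the harvest, and is closed under taking parents.

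Assign each $k$ with $R_k^2\le2^m$ to the smallest dyadic $J\ni k$ with $R_k^2\le|J|$. Then $(1+R_k)^{-2}\le2/|J|$. The remaining $k$ contribute at most $n/2^m$. Thus
$$\sum_k(1+R_k)^{-2}\le2|\mathcal T|+1. \tag{15}$$

Let $J^+$ be the interval of length $|J|$ immediately after $J$, and let $\tilde J=J\cup J^+$. Put
$$\mathcal T'=\{J\in\mathcal T:\tilde J\subseteq(0,n]\},\qquad T=E|\mathcal T'|,\qquad \Gamma=T+L+\bar s+\log2n .$$
At most two intervals of each length lie in $\mathcal T\setminus\mathcal T'$. Hence $E|\mathcal T|\le T+2(m+1)$, and by (15) it suffices to bound $T$.

*Step 2: a Gaussian coupling.* The tree has a prefix-free description with one bit for the root and two bits for the children of each member. Hence $H(\mathcal T)\lesssim\Gamma$.

Talagrand's inequality [17] says that any law can be coupled with an iid $\mathcal N(0,v)$ vector at mean squared distance at most $2v$ times its divergence from that Gaussian law. Apply this to $W^n$ given each value of $\mathcal T$. The average divergence is at most $L+H(\mathcal T)$. We obtain an iid Gaussian sequence $G_k\sim\mathcal N(0,vI_b)$, **independent of $\mathcal T$**, such that $\Delta_k=W_k-G_k$ satisfies
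$$\sum_kE|\Delta_k|^2\lesssim\Gamma. \tag{16}$$

*Step 3: fluctuations of the spent energy.* For a real sequence $z$, let $\operatorname{osc}_J(z)$ be the largest absolute value of its sum over a subinterval of $\tilde J$. Define a seminorm and weights by
$$\|z\|_{\mathcal T}=\sum_{J\in\mathcal T'}\frac{\operatorname{osc}_J(z)}{\sqrt{|J|}},\qquad h_k=\sum_{J\in\mathcal T'}\frac{\mathbf 1\{k\in\tilde J\}}{\sqrt{|J|}} .$$
Then $\|z\|_{\mathcal T}\le\sum_kh_k|z_k|$. Each $k$ lies in at most two sets $\tilde J$ of each length. Therefore $h_k\le7$, and expanding the square gives
$$\sum_kh_k^2\le2\sum_{J\in\mathcal T'}\sum_{i\ge0}4\cdot2^{-i/2}\le28|\mathcal T'|.$$

Given the message and the harvest, $|W_k|^2-bv$ has mean $|X_k|^2-bP$. By Jensen's inequality,
$$\begin{aligned}E\big\||X|^2-bP\big\|_{\mathcal T}&\le E\big\||W|^2-bv\big\|_{\mathcal T}\\&\le E\big\||G|^2-bv\big\|_{\mathcal T}+E\sum_k\big(h_k^2|G_k|^2+8|\Delta_k|^2\big)\lesssim\Gamma .\end{aligned}$$
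The last step uses (16), the independence of $G$ and $\mathcal T$, and Doob's bound $E\operatorname{osc}_J(|G|^2-bv)\lesssim\sqrt{|J|}$.

Thus the quantities $O_J=\operatorname{osc}_J(|X|^2-bP)+\sum_{k\in\tilde J}s_k$ satisfy
$$E\sum_{J\in\mathcal T'}O_J/\sqrt{|J|}\lesssim\Gamma. \tag{17}$$

*Step 4: counting good pairs.* Give each pair $(J,t)$, with $J\in\mathcal T'$ and $t\in J^+$, the weight $1/|J|$. The expected total weight is $T$. The total weight $w_t$ of the pairs with a given $t$ is determined by $\mathcal T$ and is at most 2.

Let $\tau_J$ be the first $k\in J$ with $R_k^2\le|J|$. Call $(J,t)$ *good* if

1. $\sum_{\tau_J<i\le t}(Y_i-b\mu)\le B\sqrt{2b|J|}$;
2. $O_J\le K\sqrt{|J|}$;
3. $a_t^*\le K$.

For fixed $J$, the event $\{J\in\mathcal T',\ \tau_J=k\}$ depends only on $M$ and the harvest through block $k$. By (H1), the pairs satisfying condition 1 have expected weight at least $\rho T$.

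By (17), the pairs violating condition 2 have expected weight $\lesssim\Gamma/K$.

For condition 3, write $\hat X_k=G_k+\Delta_k-N_k-e_k$. If $a_t^*>K$, then $z_t^*>K/16$ for one of the four sequences $z=|G|^2$, $|N|^2$, $|\Delta|^2$, $|e|^2$. Each of the first two is iid and independent of $\mathcal T$, so (10) bounds its contribution by a constant times $T/K$. For the last two, use $w_t\le2$ together with (9), (11) and (16). Hence the pairs violating condition 3 also have expected weight $\lesssim\Gamma/K$.

By (6), a good pair has $R_t\le K_1\sqrt{|J|}$, where $K_1=1+B\sqrt{2b}+K$. Summing over dyadic lengths, the good pairs with a given $t$ have total weight at most
$$2\min\{1,K_1^2/R_t^2\}\,\mathbf 1\{a_t^*\le K\}\le8K_1^2(1+R_t)^{-2}\,\mathbf 1\{a_t^*\le K\}.$$
Consequently, for a constant $A_1$ independent of $K$,
$$\rho T\le A_1\Gamma/K+8K_1^2U_K .$$
Take $K=\max\{1,2A_1/\rho\}$ and move the term containing $T$ to the left. This gives $T\lesssim U_K+L+\bar s+\log2n$. ∎

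Lemmas 4 and 5 together prove Proposition 1.

## V. Achievable Rate with a Constant Harvest

When the harvest is constant, a codeword determines the whole buffer trajectory. A small change spread over a long stretch can then empty the buffer at a chosen time. We show that this always improves on (4).

**Theorem 2.** If the harvest is constant, then for all $\sigma^2>0$, $\beta_1\in(0,1]$ and $0<\beta_2<\beta_1E[Y]$,
$$C_{HSU}>C_0(\beta_1E[Y]-\beta_2).$$

**Proof:** Keep $\mu=\beta_1E[Y]$ and $P=\mu-\beta_2$. Call a word *admissible* if all partial sums of $P-x_i^2$ are at least $-\beta_2$. Any concatenation of admissible words satisfies (1). Indeed, $R_k\ge\beta_2+P-x_k^2$ at the first symbol of a word, and $R_k\ge R_{k-1}+P-x_k^2$ afterwards.

We construct such words by perturbing a Gaussian sequence. Fix $\epsilon,\theta\in(0,1/2)$. The constants in this proof do not depend on $\epsilon$ or $\theta$.

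*Segments.* Let $G_k$ be iid $\mathcal N(0,P')$, where $P'=P/(1+2\theta P)$. The walk $S_k=\sum_{i\le k}(P-G_i^2)$ has positive drift. Let $m_0<m_1<\cdots$ be the times $m\ge0$ such that $S_k>S_m$ for all $k>m$.

The segments of $G$ on $(m_{i-1},m_i]$ are iid. Read backwards, each has the law of $(G_1,\dots,G_\tau)$, where $\tau=\min\{k:S_k>0\}$. This is the classical duality for random walks [18], [19]. To see it, note that after $m_i$ the walk is independent of its past and is conditioned to stay positive. The next segment therefore has law
$$\Pr\big[G^t\in\cdot\,,\ S_j>S_t>0\text{ for }0<j<t,\ S_t>0\big],\qquad t\ge1,$$
and reversal turns the event into $\{\tau=t\}$.

In particular, the walk rises by at most $P$ over a segment. After each symbol of the segment, it is at least its final value.

For $\theta=0$ the increments have mean zero and finite variance, so $\Pr_0[\tau>t]$ is asymptotic to a positive multiple of $t^{-1/2}$ [18, XII.7 and XVIII.5]. Every value of $\tau$ has positive probability. Hence $\Pr_0[t\le\tau\le4t]\gtrsim t^{-1/2}$ for all $t\ge1$.

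The likelihood ratio of $\theta$ against 0 at time $\tau$ is
$$\exp\big\{\theta S_\tau-\tau\big(\theta P-\tfrac12\log(1+2\theta P)\big)\big\}\ge e^{-\tau\theta^2P^2}.$$
Thus there is $c>0$ such that
$$\Pr[\tau\ge t]\ge2c\,t^{-1/2}\qquad\text{for }1\le t\le\theta^{-2}. \tag{18}$$

*Words.* Let $\tau_1,\tau_2,\dots$ be the segment lengths, and let $\ell$ be the first $i$ with $\tau_i\ge\min\{i^2/\epsilon,\theta^{-2}\}$. By (18), this condition has probability at least $c(\sqrt\epsilon/i+\theta)$. Therefore
$$\Pr[\ell>i]\le i^{-c\sqrt\epsilon}e^{-c\theta i}.$$
It follows that $\theta^2E[\ell^2]\to0$ as $\theta\to0$ with $\epsilon$ fixed.

Join the first $\ell$ segments into a word. Scale up the amplitudes of its last segment so that the sum of $P-x_i^2$ over the word is exactly $-\beta_2$. The word is admissible: on the last segment the original walk is at least its final value, and it is lowered by a nondecreasing amount.

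The scaling adds energy at most $\ell P+\beta_2$ to a segment whose energy is at least $P(\tau_\ell-1)\ge P\tau_\ell/2$. The squared distance moved is thus at most $(\ell P+\beta_2)^2/(2P\tau_\ell)$. Its mean $\bar\Delta$ satisfies
$$\bar\Delta\lesssim\epsilon+\theta^2E[\ell^2].$$
Choose $\epsilon$ and then $\theta$ so that $\bar\Delta/\sigma^2<\beta_2/(\sigma^2+P)$.

*Rate.* Set $X_k=0$ for $k\le m_0$, and repeat the construction on successive groups of segments. The resulting words are iid, and their mean length $\lambda$ is finite by Wald's identity. The renewal-reward theorem gives
$$\frac{|X^n|^2}n\to P+\frac{\beta_2}\lambda,\qquad \frac{|X^n-G^n|^2}n\to\frac{\bar\Delta}\lambda\qquad\text{a.s.}$$
Both limits hold in mean, since $|X^n|^2\le n\mu$ and $|G^n|^2/n$ is uniformly integrable.

By joint convexity of relative entropy,
$$D\big(P_{W^n}\|\mathcal N(0,\sigma^2+P')^{\otimes n}\big)\le\frac{E|X^n-G^n|^2}{2\sigma^2}.$$
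Apply Lemma 2 with $M=X^n$ and $p=P'$. Concavity gives $C_0(P')+\frac{P-P'}{2(\sigma^2+P')}\ge C_0(P)$, so
$$\liminf_{n\to\infty}\frac1nI(X^n;W^n)\ge C_0(P)+\frac1{2\lambda}\Big(\frac{\beta_2}{\sigma^2+P}-\frac{\bar\Delta}{\sigma^2}\Big)>C_0(P).$$

Finally, (1) is monotone in $R_{k-1}$. Blocks of length $n$ that are feasible from an empty buffer can therefore be concatenated freely. Coding over this memoryless block channel achieves $I(X^n;W^n)/n$. ∎

Theorems 1 and 2 give a dichotomy for iid harvests. Formula (4) holds for all sufficiently small positive $\beta_2$ if and only if the harvest is non-constant. The remark in [1], [2] that this rate is not the capacity is therefore correct, at small leakage, only in the constant case.

## VI. Capacity with Stationary Ergodic Harvests

We now drop (H1) and (H2), and find the capacity to first order in the losses.

**Theorem 3.** Let the harvest be stationary ergodic with $0<E[Y]<\infty$. Let $G\sim\mathcal N(0,E[Y])$ be independent of $Y_1$. Put $\gamma=E[(Y_1-G^2)^+]$ and $\eta=1-\beta_1$. As $\eta+\beta_2\to0$,
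$$C_{HUS}=C_0(E[Y])-\frac{\eta\gamma+\beta_2}{2(\sigma^2+E[Y])}+o(\eta+\beta_2). \tag{19}$$
For fixed $\beta_1$, $C_{HSU}=C_0(\beta_1E[Y]-\beta_2)+o(\beta_2)$ as $\beta_2\to0$.

**Proof:** The second claim is the case $\eta=0$ of (19), applied to the harvest $\beta_1Y_k$. To prove (19), write $\bar y=E[Y]$ and note that
$$g(y,x)=y-x^2-\eta(y-x^2)^+ .$$

*Achievability:* For a Gaussian input of variance $p<\bar y$, the mean of $(Y_1-X^2)^+$ is at most $\gamma+\bar y-p$. Hence Lemma 1 applies to every positive $p<\bar y-(\eta\gamma+\beta_2)/(1-\eta)$.

*Converse Part:* Take any sequence of parameters with $0<\eta+\beta_2\to0$. By Fano's inequality we can choose codes, with lengths $n\to\infty$, such that $I(M;W^n)/n\ge C_{HUS}-(\eta+\beta_2)^2$. Let
$$\gamma'=\frac1n\sum_kE[(Y_k-X_k^2)^+],\qquad \zeta=\frac1n\sum_k\Pr[R_{k-1}<\beta_2].$$
The energy balance and Lemma 2 give
$$\frac1nI(M;W^n)\le C_0(\bar y)-\frac{\eta\gamma'+\beta_2(1-\zeta)}{2(\sigma^2+\bar y)}-\frac{L(\bar y)}n .$$
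Comparison with the achievable rate shows that $L(\bar y)/n\to0$. It remains to prove that $\liminf\gamma'\ge\gamma$ and $\zeta\to0$.

Since $M$ is independent of the harvest,
$$I(Y^n;W^n)\le I(Y^n;W^n|M)=I(X^n;W^n|M).$$
With $Q=\mathcal N(0,\sigma^2+\bar y)$, it follows that $D(P_{Y^nW^n}\|P_{Y^n}\times Q^{\otimes n})\le L(\bar y)$.

Fix $m$, and choose a window of $m$ consecutive times uniformly at random. Given $Y^n$, divergence from the product $Q^{\otimes n}$ is superadditive over disjoint windows. By data processing, convexity and stationarity, the law of $(Y,W)$ on the random window has divergence at most $mL(\bar y)/(n-m+1)$ from $P_{Y^m}\times Q^{\otimes m}$. This bound tends to 0, so the laws converge by Pinsker's inequality.

Divide the joint characteristic function by that of the noise. It follows that $(Y,X)$ on the window converges in law to $(Y^m,G^m)$, where the $G_i$ are iid $\mathcal N(0,\bar y)$ and independent of the harvest. The case $m=1$ gives $\liminf\gamma'\ge\gamma$.

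If $R_{k-1}<\beta_2$, no stored energy survives to time $k$. Hence $\sum_{i=k}^t(X_i^2-Y_i)\le0$ for all $k\le t\le n$. This is a closed condition, so for every $m$,
$$\limsup\zeta\le\Pr\Big[\sum_{i\le t}(G_i^2-Y_i)\le0\text{ for all }t\le m\Big]. \tag{20}$$

By Atkinson's theorem [20], the partial sums of an integrable, stationary ergodic, mean-zero sequence almost surely visit $[-1,1]$ infinitely often. Apply this to $Y_i-\bar y$ and condition on the harvest. Along the resulting times, $\sum_{i\le t}(G_i^2-\bar y)$ is almost surely unbounded above, by the central limit theorem and the zero-one law. Thus the right side of (20) tends to 0 as $m\to\infty$. ∎

The conjecture in [1] is that $C_{HUS}=C_0(c)$, where $c$ solves
$$\beta_1E[(Y-c)^+]=E[(c-Y)^+]+\beta_2 .$$

For $\beta_1=1$ this gives $c=E[Y]-\beta_2$. Theorem 1 then proves the conjecture for small $\beta_2$ under (H1) and (H2). Theorem 2 disproves it for a constant harvest.

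For $\beta_2=0$ we have $c=E[Y]-\eta E[(Y-E[Y])^+]+o(\eta)$. Jensen's inequality gives $\gamma>E[(Y-E[Y])^+]$. The inequality is strict because $G^2$ has support $[0,\infty)$ and $\Pr[Y>0]>0$. Thus, for every harvest in Theorem 3 and all small $\eta>0$, the conjectured rate exceeds the capacity of the per-symbol model (1). The conjectured formula omits the storage loss caused by fluctuations of the symbol energy.

### Example 1

Take the harvest used in [1], iid and uniform on $\{0.25,0.5,0.75,1\}$. For each $\beta_1$ and all sufficiently small $\beta_2$, Theorem 1 gives $C_{HSU}=C_0(0.625\beta_1-\beta_2)$.

Here $\gamma\approx0.318$, whereas $E[(Y-E[Y])^+]=0.125$. For HUS, the first-order loss due to storage inefficiency is therefore about 2.5 times the conjectured loss.

## VII. Conclusions

We obtained the exact HSU capacity, at any storage efficiency and sufficiently small leakage, for all non-constant iid harvests with finite mean and for the dependent harvests satisfying (H1) and (H2). The formula fails for a constant harvest. It remains correct to first order in the leakage for every stationary ergodic harvest with finite mean, and we found the corresponding first-order formula for HUS.

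The threshold supplied by our proof is not optimized. The exact range of leakage in which (4) holds remains open, as do the capacity outside that range and the exact HUS capacity when both kinds of loss are present.
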